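\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\def\bbT{\mathbb T}\def\bbR{\mathbb R}\def\bbZ{\mathbb Z}
\def\E{\mathbb E}\def\P{\mathbb P}\def\d{{\rm d}}\def\I{{\rm I}}
\def\cA{\mathcal A}\def\cB{\mathcal B}\def\cE{\mathcal E}
\def\cF{\mathcal F}\def\cG{\mathcal G}\def\cH{\mathcal H}
\def\eps{\varepsilon}

\begin{document}
\title{The Cost of Moving Up the Cluster Tree:\\ Polynomial in Dimension Two, Exponential in Dimension Three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The cluster tree and the gradient flow are known to give equivalent descriptions of the clusters of a Morse density. We show that the statistical cost of passing from the first to the second changes abruptly with the dimension. Take any log-density in a fixed smoothness ball on the $d$-dimensional torus and add a random perturbation of size $\sigma$. The cluster tree can be estimated from a number of observations that does not depend on $\sigma$. When $d=2$, the partition into basins of attraction can be estimated from polynomially many observations in $1/\sigma$, with no assumption on critical points or basin boundaries. When $d\ge3$, in the worst case it takes $\exp(\sigma^{-\Theta(1)})$ observations. With fewer, it can be impossible to beat a coin toss by any fixed margin in telling which of two prominent modes attracts a random point.

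\medskip\noindent
{\em Keywords and phrases:} modal clustering; cluster tree; gradient flow; basins of attraction; smoothed analysis; sample complexity; baker's map
\end{abstract}

\section{INTRODUCTION}

Two definitions of the clusters of a density date from 1975. Hartigan \cite{hartigan} took the connected components of the upper level sets, which form the cluster tree. Fukunaga and Hostetler \cite{fukunaga} took the basins of attraction of the modes under gradient ascent. Arias-Castro and Qiao \cite{moving} linked the two: away from critical levels, the gradient flow carries one level set diffeomorphically onto the next, and it is the infinitesimal form of the metric projection between them. In \cite{equivalence} they showed that climbing the tree by successive projections yields, in the limit, the partition into basins.

These are statements about a known density. To treat the two approaches as one, a statistician also needs to know that data which suffice for the tree come close to sufficing for the partition. This is the question we address.

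\paragraph{Estimating the tree}
Here the theory is essentially free of conditions on the shape of the density. An estimate that is close in supremum norm has a nearby cluster tree \cite{eldridge}, and finite-sample guarantees are available for several procedures \cite{chaudhuri,wang}.

\paragraph{Estimating the partition}
Here the available results either fix the density or restrict its shape. Consistency for a fixed Morse density is established in \cite{amp,hill}; see also \cite{chacon}. Chen, Genovese and Wasserman \cite{chen} obtain rates for the basin boundaries, assuming that the flow moves away from them. Azizyan et al.\ \cite{azizyan} obtain polynomial risk bounds under a low-noise condition, and without it they exclude a strip of logarithmic width around the boundaries. The recent limit theorem and confidence bands of \cite{bands} concern one gradient line of a fixed density over a fixed time interval.

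A common obstacle is Gr\"onwall's inequality, whose constant is exponential in the duration of the climb. Such a constant already appears in \cite{moving}, as the Lipschitz bound for the map between two level sets. As far as we know, it was not known whether this loss reflects a real difficulty, beyond densities so finely balanced that a slight perturbation would cure them.

\paragraph{Contribution}
We show that the loss disappears under perturbation when $d=2$ and survives it when $d\ge3$. After a random perturbation of size $\sigma$ of an arbitrary smooth log-density, the sample size needed for a fixed small error is as follows.
\begin{center}
\begin{tabular}{lcc}
 & $d=2$ & $d\ge3$\\ \hline
cluster tree & $O(1)$ & $O(1)$\\
partition into basins & $\sigma^{-O(1)}$ & $\exp(\sigma^{-\Theta(1)})$
\end{tabular}
\end{center}
The first row is standard. The upper bounds in the second row (Theorem~\ref{thm:upper}) are achieved by the gradient flow of a kernel density estimate. The lower bound (Theorem~\ref{thm:lower}) holds for every estimator.

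The perturbation framework is the smoothed analysis of Spielman and Teng \cite{spielman}. Our upper bound averages over one local component of a random field, in the spirit of Wegner's estimate \cite{wegner}. It also uses a quantitative Morse property in the spirit of Yomdin \cite{yomdin}, and the classical integration of the planar variational equation \cite{diliberto}. Our lower bound builds a baker's map, a relative of Smale's horseshoe \cite{smale}, into a Euclidean gradient flow. That interleaved basins obstruct prediction is a familiar idea in chaotic dynamics \cite{grebogi}.

\paragraph{Setting}
To avoid conditions on tails, we work on the torus $\bbT=\bbR^d/\bbZ^d$, with $d\ge2$. Write $\|u\|_j=\max_{i\le j}\sup_x\|\nabla^iu(x)\|$ and $f_u=e^u/\int e^u$. Fix an integer $k\ge3$ and a radius $R>0$, and let $\cF=\{u_0\in C^k(\bbT):\|u_0\|_k\le R\}$. Fix also an integer $\alpha>k+d$, and define the stationary Gaussian field
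\[
W=\sum_{j\in\bbZ^d}(1+\|j\|)^{-\alpha}\,\xi_j\,\phi_j,
\]
where $(\phi_j)$ is the real trigonometric orthonormal basis and the $\xi_j$ are independent standard normal variables. The series converges in $C^k$ almost surely. The population density is
\begin{equation}\label{model}
f=f_u,\qquad u=u_0+\sigma W,\qquad u_0\in\cF,\quad 0<\sigma\le1/2.
\end{equation}
Given $W$, we observe an iid sample $X_1,\dots,X_n$ from $f$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $(d,k,R,\alpha)$ and may change from line to line.

\section{ESTIMATION VIA LEVEL SETS: THE CLUSTER TREE}

Let $\hat f$ be the kernel density estimate with the wrapped Gaussian kernel and bandwidth $h=n^{-1/(2d+6)}$. We make no attempt to optimize exponents, so the following crude bound is enough.

\begin{lem}\label{lem:kde}
For any density $f\in C^3(\bbT)$, we have $\E\|\hat f-f\|_2\le Ch\|f\|_3$.
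\end{lem}

If $\delta=\|\hat f-f\|_0$, then at every level $t$,
\[
\{f\ge t+\delta\}\subset\{\hat f\ge t\}\subset\{f\ge t-\delta\}.
\]
In particular, the highest level at which two given points share a cluster changes by at most $\delta$. In the language of \cite{eldridge}, the two trees are within merge distortion $\delta$. In model \eqref{model} we have $\E\,\delta\le Cn^{-1/(2d+6)}$, uniformly in $u_0$ and $\sigma$.

\section{ESTIMATION VIA GRADIENT LINES: THE PARTITION}

For $u\in C^2(\bbT)$, the gradient line from $x$ is the solution of
\[
\gamma_x(0)=x,\qquad \dot\gamma_x(t)=\nabla u(\gamma_x(t)),\quad t\ge0.
\]
Up to speed, it is also the gradient line of $f_u$. Let $\Pi(u)$ be the partition that groups two points when their lines have the same limit set. In model \eqref{model}, $u$ is almost surely a Morse function, and $\Pi(u)$ is its partition into basins of attraction.

We measure error by the pairwise loss, as in \cite{azizyan,chen}. The {\em risk} of an estimated partition $\hat\Pi$ is
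\[
\P\big(\hat\Pi\text{ and }\Pi(u)\text{ disagree on whether $X$ and $X'$ belong together}\big),
\]
where $X,X'$ are two new draws from $f$. The probability is over $W$, the sample and $(X,X')$. The {\em plug-in estimator} is $\Pi(\log\hat f)$. It is the continuous-time version of mean shift, and it uses neither $u_0$ nor $\sigma$.

We also need a condition number for a gradient line. For $\kappa\ge12$, call $x$ {\em $\kappa$-stable} for $u$ if the following two properties hold.
\begin{enumerate}
\item[(a)] $\gamma_x$ converges to a mode $m$, and $\nabla^2u\preceq-\kappa^{-1}\I$ on the ball $B(m,3/\kappa)$.
\item[(b)] If $\delta\le\kappa^{-2}$ and $\zeta$ is an absolutely continuous curve with $\zeta(0)=x$ and $\|\dot\zeta-\nabla u(\zeta)\|\le\delta$ almost everywhere, then $\|\zeta(t)-\gamma_x(t)\|\le\kappa\delta$ for all $t\ge0$.
\end{enumerate}
The error in (b) is arbitrary. It may come from estimating the density or from discretizing the flow.

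\section{COMPARING THE CLUSTER TREE AND THE PARTITION}

When parameterized by the level, as in \cite{moving}, the gradient flow becomes a time-dependent flow on level sets, which have dimension $d-1$. A flow on a curve preserves order, whereas a flow on a surface can mix. This is the source of the dichotomy.

\subsection{In dimension two the climb is stable}

\begin{thm}\label{thm:stable}
In model \eqref{model}, let $x$ be uniform on $\bbT$ and independent of $W$, and let $0<\eps\le1/2$. With probability at least $1-\eps$, the point $x$ is $\kappa$-stable for $u$, where
\[
\kappa=(\eps\sigma)^{-C}\ \text{ if }d=2,\qquad \kappa=\exp\big((\eps\sigma)^{-C}\big)\ \text{ if }d\ge3.
\]
\end{thm}

The planar case does not follow from order preservation alone, nor from nondegeneracy of the critical points. A long, gently rising ridge can squeeze a fixed fraction of the mass into an exponentially thin strip, and that strip could then be pulled apart or run into a saddle. We show that this is unlikely because the perturbation at lower levels randomizes the position of the strip without changing the landscape above it.

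\begin{thm}\label{thm:upper}
For all $u_0\in\cF$ and $0<\eps,\sigma\le1/2$, the plug-in estimator has risk at most $\eps$ whenever
\[
n\ge(\eps\sigma)^{-C}\ \text{ if }d=2,\qquad n\ge\exp\big((\eps\sigma)^{-C}\big)\ \text{ if }d\ge3.
\]
\end{thm}

\subsection{From dimension three the climb can mix}

The next result is deterministic. It exhibits two basins that are interleaved at an exponentially small scale over nearly all of the population, and that remain so under all perturbations of a polynomially small size. Let $e_1$ be the first coordinate vector.

\begin{thm}\label{thm:mix}
Let $d\ge3$ and $0<\eps<1/2$. There are disjoint closed balls $\cB_+,\cB_-$, a smooth function $\Theta$ equal to $1$ at their centers and nonpositive outside them, and positive constants $A,C_0,C_1,\dots$, all depending on $\eps$, with the following property. For every large integer $N$ there is a smooth function $u_N$ with
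\[
\|u_N-\Theta\|_k\le1/N,\qquad \|u_N\|_j\le N^{C_j}\ \text{ for all }j,
\]
such that every $u\in C^2(\bbT)$ with $\|u-u_N\|_2\le N^{-A}$ satisfies the following.
\begin{enumerate}
\item[(i)] $\cB_\pm$ is contained in the basin $\cA_\pm$ of a mode of $u$, which lies in the concentric ball of half the radius.
\item[(ii)] If $p_\pm(x)=\P(x-\tau e_1\in\cA_\pm)$, with $\tau$ uniform on $[0,2^{-N/2}]$, then
\[
\int\min(p_+,p_-)\,f_u\ge\tfrac12-\eps.
\]
\end{enumerate}
\end{thm}

Translating such a density by $\tau e_1$ leaves its cluster tree unchanged as a tree and moves each level set by at most $2^{-N/2}$. Yet it reassigns the points to the two modes essentially at random.

\begin{thm}\label{thm:lower}
Let $d\ge3$.
\begin{enumerate}
\item[(i)] There are $a,c>0$ such that, for every small enough $\sigma$, there is $u_0\in\cF$ for which every estimator has risk at least $c$ for all $n\le\exp(\sigma^{-a})$.
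\item[(ii)] Let $0<\eps<1/2$ and let $R$ be large enough, depending on $\eps$. There are $a>0$ and disjoint balls $\cB_\pm$ such that, for every small enough $\sigma$, there is $u_0\in\cF$ with the following property. The line $\gamma_X$ ends in $\cB_+\cup\cB_-$ with probability at least $1-\eps$, but no rule based on $X$ and $n\le\exp(\sigma^{-a})$ observations names the correct ball with probability above $1/2+\eps$.
\end{enumerate}
Both statements hold even if $u_0$ and $\sigma$ are known.
\end{thm}

\begin{rem}
The difficulty does not lie in estimating the gradient. By Lemma~\ref{lem:kde}, polynomially many (in $N$) observations from $f_{u_N}$ put $\log\hat f$, up to an additive constant, within $N^{-A}$ of $u_N$ with high probability. Theorem~\ref{thm:mix} then applies to $\hat f$ itself. In particular, for $d\ge3$ a mixture of $n$ wrapped Gaussians with equal weights and a common scalar covariance can have basins interleaved at scale $\exp(-n^{c})$.
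\end{rem}

\section{DISCUSSION}

The correspondence of \cite{moving,equivalence} holds in every dimension, but in the smoothed model it has polynomial cost only in dimension two. This does not contradict the asymptotic results for a fixed density. It shows that for $d\ge3$ the sample size at which they take effect can be exponentially large, and that assuming the density to be generic does not prevent this.

In our construction the two modes and their high-density cores are easy to find. What cannot be learned is the assignment of the points below the level where the tree splits, the `fluff' of \cite{stuetzle}. The hybrid procedure suggested in \cite{moving} assigns these points by the gradient flow. With a threshold that separates the two modes, its population target is subject to the same obstruction.

We do not claim that the hard densities are typical of applications. They have a large, gently sloping plateau, which a low-noise condition would exclude. We also have not determined the best exponents of $1/\sigma$ in Theorems~\ref{thm:upper} and~\ref{thm:lower}.

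\section{PROOFS}

\subsection{Preliminaries}

We use three standard facts on Gaussian measures \cite{bogachev}. The Cameron--Martin norm of $W$ is given by $\|\psi\|_\cH^2=\sum_j(1+\|j\|)^{2\alpha}\langle\psi,\phi_j\rangle^2$, so that $\|\psi\|_\cH\le C\|\psi\|_\alpha$.
\begin{enumerate}
\item[(G1)] $\E\exp(t\|W\|_k)<\infty$ for all $t$ (Fernique's theorem).
\item[(G2)] The laws of $\sigma W$ and $\sigma W+\psi$ are within total variation distance $\|\psi\|_\cH/\sigma$.
\item[(G3)] If $\psi_1,\dots,\psi_p$ are smooth and linearly independent, then $u=\bar u+\sum_i\omega_i\psi_i$, where $\omega\in\bbR^p$ is independent of $\bar u$ and has density at most $\prod_i(\|\psi_i\|_\cH/\sigma)$.
\end{enumerate}
For (G3), expand $W$ in an orthonormal basis of $\cH$ whose first $p$ elements span the $\psi_i$. Then $\omega$ is normal with covariance $\sigma^2\Gamma^{-1}$, where $\Gamma$ is the Gram matrix of the $\psi_i$, and Hadamard's inequality gives the bound.

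\begin{proof}[Proof of Lemma~\ref{lem:kde}]
The bias satisfies $\|\E\hat f-f\|_2\le Ch\|f\|_3$. Each empirical Fourier coefficient has mean absolute error at most $n^{-1/2}$. Hence
\[
\E\|\hat f-\E\hat f\|_2\le Cn^{-1/2}\sum_j(1+\|j\|)^2e^{-2\pi^2h^2\|j\|^2}\le Cn^{-1/2}h^{-d-2}=Ch.
\]
Finally, $\|f\|_3\ge1$.
\end{proof}

For $K\ge1$ and $0<\lambda\le1/2$, let $\cG(K,\lambda)$ be the set of $u$ such that $\|u\|_3\le K$ and, wherever $\|\nabla u\|\le\lambda$, all eigenvalues of $\nabla^2u$ have modulus at least $\lambda$.

\begin{lem}\label{lem:morse}
In model \eqref{model}, $\P\big(\|u\|_3\le K,\ u\notin\cG(K,\lambda)\big)\le CK^d\lambda\,\sigma^{-d-1}$.
\end{lem}

\begin{proof}
Take a $(\lambda/K)$-net of $\bbT$ with at most $(CK/\lambda)^d$ points. On the event in question, there is a net point $a$ such that $\|\nabla u(a)\|\le2\lambda$ and $\nabla^2u(a)$ has an eigenvalue in $[-2\lambda,2\lambda]$. Apply (G3) to functions of bounded norm that coincide near $a$ with $x_i-a_i$, for $1\le i\le d$, and with $\|x-a\|^2/2$. The first $d$ coefficients translate $\nabla u(a)$, and the last translates the spectrum of $\nabla^2u(a)$. The offending coefficients have volume at most $C\lambda^{d+1}$, hence probability at most $C(\lambda/\sigma)^{d+1}$. Now sum over the net.
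\end{proof}

\subsection{An occupation bound}

The next lemma is the main tool for the upper bounds. It says that a gradient line is unlikely to spend time in a small set, even one that depends on $u$, as long as membership in the set is decided by the rest of the climb.

Let $\cG$ be a Borel set of functions with $\|u\|_2\le K$, where $K\ge1$. Call a jointly measurable family of sets $\cE(u)\subset\bbT$, $u\in\cG$, {\em causal} if the following holds. Whenever $u,u'\in\cG$ agree outside a compact set $P$ that contains no critical point of either, and the gradient line of $u$ from $y$ does not meet $P$, we have $y\in\cE(u)\Leftrightarrow y\in\cE(u')$.

\begin{lem}\label{lem:occupation}
Suppose that $\cE$ is causal and that $\vol\cE(u)\le\beta$ for all $u\in\cG$. Let $x$ be uniform and independent of $W$. Then, for $0<\nu\le1$,
\[
\E\Big[\mathbf 1\{u\in\cG\}\int_0^\infty\mathbf 1\big\{\gamma_x(t)\in\cE(u),\ \|\nabla u(\gamma_x(t))\|\ge\nu\big\}\,\d t\Big]\le\Big(\frac{K}{\nu\sigma}\Big)^C\beta.
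\]
\end{lem}

\begin{proof}
For $t\le1/K$ and $u\in\cG$, Liouville's formula shows that $\gamma_x(t)$ has density at most $e^d$. These times contribute at most $e^d\beta$. We bound the contribution of $t\ge1/K$ for each fixed $x$.

{\em Localization.} Let $\theta>0$ be a small constant depending only on $d$, and set $\ell=\theta\nu/K$. Cover $\bbT$ by $C\ell^{-d}$ balls $Q=B(a,\ell)$, and take a finite $\theta$-net of unit vectors $e$. If $\|\nabla u\|\ge\nu$ somewhere in $Q$, then for some $e$ in the net,
\begin{equation}\label{direction}
g:=\|\nabla u(a)\|\ge\nu/2,\qquad\|\nabla u(a)-ge\|\le\theta g.
\end{equation}
It suffices to bound the expected time spent in $\cE(u)\cap Q$ on the event \eqref{direction}, for one pair $(a,e)$.

Use orthonormal coordinates $(y,z)\in\bbR^{d-1}\times\bbR$ centered at $a$, with the $z$-axis along $e$. Define
\begin{gather*}
D=\{\|y\|\le4\ell,\ |z|\le6\ell\},\qquad P=\{\|y\|\le4\ell,\ -5\ell\le z\le-4\ell\},\\
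\Sigma=\{\|y\|\le2\ell,\ z=-6\ell\}.
\end{gather*}
If $\|u\|_2\le K$ and \eqref{direction} holds, then $\|\nabla u-ge\|\le\theta g+8K\ell\le17\theta g$ on $D$. So $D$ contains no critical point, and gradient lines in $D$ are graphs over $z$ with slope $O(\theta)$ and $\dot z\ge g/2$. Moreover $u=u(a)+gz+O(\theta g\ell)$ on $D$, so that
\begin{equation}\label{order}
\max_\Sigma u<\min_Pu,\qquad\max_Pu<\inf_Qu,\qquad\sup_Qu<\min_{D\cap\{z=2\ell\}}u.
\end{equation}

{\em Conditioning.} Fix a smooth $\chi\ge0$ supported in $[-5,-4]$ with integral $1$. Fix a smooth $\chi_0$ equal to $1$ on $\{\|y\|\le3\}$ and supported in $\{\|y\|\le4\}$. The functions
\[
\psi_i(y,z)=y_i\,\chi_0(y/\ell)\,\chi(z/\ell),\qquad1\le i\le d-1,
\]
are supported in $P$. By (G3), $u=u_\omega:=\bar u+\sum_i\omega_i\psi_i$, where $\omega$ has density at most $(C\ell^{1-\alpha}/\sigma)^{d-1}$. The event \eqref{direction} and the number $g$ depend only on $\bar u$. Fix $\bar u$ satisfying \eqref{direction}, and let $S=\{\omega:\|u_\omega\|_2\le K\}$. This set is convex, and \eqref{order} holds for every $\omega\in S$.

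Since $u_\omega$ increases along its lines, no line starting in $Q$ meets $P$. By causality, $\cE(u_\omega)\cap Q$ is one and the same set $E$ for all $\omega$ with $u_\omega\in\cG$. We may assume that there is such an $\omega$, and then $\vol E\le\beta$.

Suppose that, for some $\omega\in S$, the line from $x$ is in $Q$ at a time $t\ge1/K$; otherwise there is nothing to bound. Followed backward, it reaches $\Sigma$ within time $14\ell/g\le1/K$. So it passed through a point $p\in\Sigma$, and by \eqref{order} it had not met $P$ before. Consequently, for {\em every} $\omega\in S$, the line from $x$ reaches this same point $p$. It then continues as a graph $y=Y(\omega,z)$ for $-6\ell\le z\le2\ell$, with $\|Y\|<3\ell$. By \eqref{order}, it can visit $Q$ only during this passage.

{\em Dependence on $\omega$.} We have $\partial_zY=F(Y,z,\omega)$, where $F=\nabla_yu_\omega/\partial_zu_\omega$. Along the passage, $\nabla_y\psi_i$ is $\chi(z/\ell)$ times the $i$th coordinate vector, and $|\partial_z\psi_i|\le C$. Therefore
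\[
\|\nabla_yF\|\le CK/g=O(\theta/\ell),\qquad\partial_\omega F=g^{-1}\big(\chi(z/\ell)\I+O(\theta)\big).
\]
Since $\partial_\omega Y=0$ at $z=-6\ell$, variation of constants gives
\[
\partial_\omega Y(\omega,z)=(\ell/g)\big(\I+O(\theta)\big),\qquad\omega\in S,\quad|z|\le\ell.
\]
For small $\theta$, convexity of $S$ then yields $\|Y(\omega,z)-Y(\omega',z)\|\ge(\ell/2g)\|\omega-\omega'\|$ on $S$. Using $\d t\le2\,\d z/g$, the time spent in $E$, integrated over $\omega\in S$, is at most
\[
\frac2g\int_{-\ell}^\ell\vol\{\omega\in S:(Y(\omega,z),z)\in E\}\,\d z\le\frac2g\Big(\frac{2g}\ell\Big)^{d-1}\vol E\le2^dK^{d-2}\ell^{1-d}\beta.
\]
Multiply by the bound on the density of $\omega$ and sum over $(a,e)$. Constant factors are absorbed in the exponent because $K/(\nu\sigma)\ge2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stable}}

Call a positive quantity {\em polynomial} if it lies between $(\eps\sigma)^C$ and $(\eps\sigma)^{-C}$.

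\medskip\noindent{\em Step 1: critical points.}
By Markov's inequality and Lemma~\ref{lem:morse}, there are polynomial $K$ and $\lambda$ such that $u\in\cG:=\cG(K,\lambda)$ with probability at least $1-\eps/3$. Set $\rho=\lambda/(2K)$. Let $u\in\cG$, and let $Z$ be its set of critical points. Within distance $\rho$ of a critical point, the Hessian differs from its value at that point by at most $\lambda/2$. Hence $\|\nabla u(y)\|\ge\lambda\|y-o\|/2$ if $o\in Z$ and $\|y-o\|\le\rho$. In particular, $Z$ is $\rho$-separated and has at most $C\rho^{-d}$ elements.

If $\|\nabla u(y)\|\le\lambda\rho/4$, then $w\mapsto w-\nabla^2u(y)^{-1}\nabla u(w)$ is a contraction of $\bar B(y,\rho/2)$ into itself, so this ball meets $Z$. Altogether,
\begin{equation}\label{gradient}
\|\nabla u(y)\|\ge\tfrac\lambda2\min\{\dist(y,Z),\rho/2\}\qquad\text{for all }y.
\end{equation}

\medskip\noindent{\em Step 2: avoiding saddles and minima.}
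Let $0<r\le\rho/4$. Define $\cE_1(u)$ as the set of $y$ for which there are a critical point $o$ that is not a mode and a time $t\ge0$ such that
\[
\gamma_y([0,t])\subset\bar B(o,\rho),\qquad\|\gamma_y(t)-o\|\le r.
\]
This family is causal. We claim that $\vol\cE_1(u)\le C\sqrt{r/\rho}$.

Fix $o$ and let $q(v)=\|v_+\|^2-\|v_-\|^2$, where $v_\pm$ are the components of $v$ in the positive and negative eigenspaces of $\nabla^2u(o)$. The difference $v$ of two solutions that stay in $\bar B(o,\rho)$ satisfies $\|\dot v-\nabla^2u(o)v\|\le\lambda\|v\|/2$. Hence $q(v)$ is nondecreasing.

Suppose that $y$ and $y'$ both satisfy the definition with this $o$, with times $t\le t'$, and that $y'-y$ is parallel to a fixed eigenvector with positive eigenvalue. Then
\[
\|y'-y\|^2\le q(\gamma_{y'}(t)-\gamma_y(t))\le q(\gamma_{y'}(t)-o)+3r\rho\le q(\gamma_{y'}(t')-o)+3r\rho\le4r\rho.
\]
By Fubini's theorem, $o$ contributes volume at most $C\rho^{d-1}\sqrt{r\rho}$. Summing over $o$ proves the claim.

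Now suppose that $\gamma_x$ comes within distance $r$ of such a point $o$. Then either $x\in\cE_1(u)$, or the line crosses the shell $\rho/2\le\|y-o\|\le\rho$ while in $\cE_1(u)$. The crossing takes time at least $\rho/(2K)$, during which the gradient has norm at least $\lambda\rho/4$. By Lemma~\ref{lem:occupation} and Markov's inequality, the probability that this happens with $u\in\cG$ is at most
\[
\Big[1+\frac{2K}\rho\Big(\frac{4K}{\lambda\rho\sigma}\Big)^C\Big]\,C\sqrt{r/\rho}.
\]
The bracket does not depend on $r$, so a polynomial choice of $r$ makes this at most $\eps/3$. We exclude this event.

Let $t_x$ be the first time at which $\gamma_x$ is within $\rho/4$ of a mode. By \eqref{gradient}, $\|\nabla u(\gamma_x(t))\|\ge\nu:=\lambda r/2$ for $t<t_x$. The function $u$ increases at rate $\|\nabla u\|^2$ and has oscillation at most $2K$. Thus $t_x\le T:=2K/\nu^2$, which is polynomial.

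\medskip\noindent{\em Step 3: expansion of area, for $d=2$.}
The Jacobian determinant of $y\mapsto\gamma_y(t)$ is
\[
J_t(y)=\exp\int_0^t\Delta u(\gamma_y(s))\,\d s.
\]
It satisfies $\int_\bbT J_t=1$ and $|\partial_t\log J_t|\le2K$. For $M\ge1$, the family $\cE_2(u)=\{y:\max_{t\le T}J_t(y)\ge M\}$ is causal. Markov's inequality, applied at the multiples of $1/K$, gives $\vol\cE_2(u)\le e^2(KT+1)/M$.

Suppose that $J_{t-s}(\gamma_x(s))>e^2M$ for some $0\le s\le t\le t_x$. Then $t-s>1/K$, and $\gamma_x(s')\in\cE_2(u)$ for all $s'\in[s,s+1/K]$. By Lemma~\ref{lem:occupation}, a polynomial choice of $M$ makes the probability of this at most $\eps/3$. We exclude this event as well, so that
\begin{equation}\label{area}
J_{t-s}(\gamma_x(s))\le e^2M\qquad\text{for all }0\le s\le t\le t_x.
\end{equation}

\medskip\noindent{\em Step 4: the linearized flow.}
Let $H(t)=\nabla^2u(\gamma_x(t))$. We seek $\Lambda\ge1$ such that every solution of $\dot v=Hv$ satisfies
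\begin{equation}\label{linear}
\|v(t)\|\le\Lambda\|v(s)\|\qquad\text{for all }0\le s\le t\le t_x.
\end{equation}
For $d\ge3$ we take $\Lambda=e^{KT}$.

For $d=2$, assume $t_x>0$, since otherwise there is nothing to prove. Write $\nabla u(\gamma_x)=g\,\mathbf t$, with $\mathbf t$ a unit vector and $\nu\le g\le K$, and let $\mathbf n$ be $\mathbf t$ rotated by a right angle. Decompose $v=ag\,\mathbf t+b\,\mathbf n$. Since $g\,\mathbf t$ is itself a solution, Liouville's formula gives
\[
g(t)b(t)=J_{t-s}(\gamma_x(s))\,g(s)b(s).
\]
Since $\dot{\mathbf n}=-(\mathbf n^\top H\mathbf t)\mathbf t$, the $\mathbf t$-component of the equation reads $g\dot a=2b\,\mathbf n^\top H\mathbf t$. By \eqref{area},
\[
|b(t)|\le\frac{e^2MK}\nu\|v(s)\|,\qquad|a(t)|\le\Big(\frac1\nu+\frac{2e^2MK^2T}{\nu^2}\Big)\|v(s)\|.
\]
So \eqref{linear} holds with $\Lambda=30MK^3T/\nu^2$, which is polynomial.

\medskip\noindent{\em Step 5: approximate lines.}
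Set $\kappa=2K\Lambda T+2/\lambda+4/\rho$, and let $m$ be the mode approached at time $t_x$. On $B(m,\rho)$ we have $\nabla^2u\preceq-(\lambda/2)\I$. So $\gamma_x$ stays in $\bar B(m,\rho/4)$ after $t_x$ and converges to $m$, and property (a) holds.

Let $\zeta$ be as in (b), with $0<\delta\le\kappa^{-2}$, and let $v=\zeta-\gamma_x$, after lifting both curves to $\bbR^d$. Then $v(0)=0$ and $\|\dot v-Hv\|\le\delta+K\|v\|^2/2$. As long as $t\le t_x$ and $\|v\|\le2\Lambda T\delta$, the right-hand side is at most $3\delta/2$, and \eqref{linear} gives $\|v(t)\|\le\frac32\Lambda T\delta$. By continuity, $\|v\|\le2\Lambda T\delta$ on all of $[0,t_x]$.

After $t_x$, and as long as $\|v\|\le\rho/2$, both curves lie in $B(m,\rho)$, so $\frac{\d}{\d t}\|v\|\le\delta-\lambda\|v\|/2$. Hence $\|v\|\le\max(2\Lambda T,2/\lambda)\,\delta\le\kappa\delta\le\rho/4$ at all times, which proves (b).

The excluded events have total probability at most $\eps$. Finally, $\kappa$ is bounded as stated, and a $\kappa$-stable point is $\kappa'$-stable for all $\kappa'\ge\kappa$. \qed

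\subsection{Proof of Theorem~\ref{thm:upper}}

Let $\hat u=\log\hat f$ and suppose that $\|\hat u-\log f\|_2\le\kappa^{-2}$. Let $x$ be $\kappa$-stable for $u$, with mode $m$. By (b), the limit set of the $\hat u$-line from $x$ lies in $\bar B(m,1/\kappa)$, and it consists of critical points of $\hat u$. By (a), $\hat u$ is strictly concave on that ball, so the limit is a single point determined by $m$. Again by (a), distinct modes give disjoint balls. Thus $\Pi(\hat u)$ and $\Pi(u)$ agree on all pairs of $\kappa$-stable points.

Let $V=1+\|u\|_3$. By (G1), $\E e^{CV}$ is bounded uniformly in $u_0$ and $\sigma$. We have $e^{-2V}\le f\le e^{2V}$ and $\|f\|_3\le e^{CV}$. Therefore $\|\hat f-f\|_2\le e^{-CV}\kappa^{-2}$ implies $\|\hat u-\log f\|_2\le\kappa^{-2}$, for a suitable $C$. By Lemma~\ref{lem:kde} and Markov's inequality given $W$, the latter bound fails with probability at most $C\kappa^2h$.

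Take $\kappa$ from Theorem~\ref{thm:stable}, with $\eps'$ in place of $\eps$. Since $f\le e^{2V}$, the Cauchy--Schwarz inequality shows that $X\sim f$ is $\kappa$-stable except with probability $C\sqrt{\eps'}$. The risk is therefore at most
\[
C\sqrt{\eps'}+C\kappa^2n^{-1/(2d+6)}.
\]
Choosing $\eps'=c\eps^2$ gives the result. \qed

\subsection{Proof of Theorem~\ref{thm:mix}}

Write $x=(y,z)\in\bbR^{d-1}\times\bbR$ and $y=(y_1,y')$, where $y'=(y_2,\dots,y_{d-1})$. Most of the mass will lie in a long cylinder in $\{z\le0\}$. The flow lifts it through a funnel ($0\le z\le1$), then through $N$ copies of a baker's map inside a thin tube ($1\le z\le2$), and finally sorts it by the sign of $y_1$ ($z\ge2$).

We work on a torus whose side $S$ is a large constant depending on $\eps$. Dilating to $\bbT$ preserves gradient lines and changes norms by constant factors, which are absorbed by increasing the exponents. Before the dilation, the shift $\tau$ is uniform on $[0,\tau_0]$, where $\tau_0=S2^{-N/2}$. Fix $\eta\in(0,1/4)$, to be chosen small in terms of $\eps$, and set
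\[
\delta=N^{-2},\qquad\ell=N^{-5},\qquad\mu=2+10\delta.
\]
Asymptotic notation refers to $N\to\infty$.

\medskip\noindent{\em Step 1: a baker's map made of gradient flows.}
Let $s$ be a fixed smooth odd function equal to $1$ on $[1,\infty)$. On $\bbR^{d-1}$ define
\[
g_1=-\tfrac{\log8}2\|y'\|^2,\qquad g_2=\tfrac12y_2\,s(2y_1/\delta),\qquad g_3=-\tfrac12y_1\,s(4y_2),\qquad g_4=\tfrac{\log\mu}2y_1^2.
\]
This is where $d\ge3$ is used. Let $G(y,t)=\sum_{i=1}^4a_i(t)g_i(y)$, where $a_i\ge0$ is smooth and $1$-periodic, has integral $1$ over a period, and is supported modulo $1$ in $((i-1)/4,i/4)$.

Consider the equation $\dot y=\nabla_yG(y,t)$ on $[0,1]$, started in one of the sets
\[
P_\pm=\{\pm y_1\in[\delta,1],\ \|y'\|\le1\}.
\]
The four phases successively divide $y'$ by $8$, add $\pm1/2$ to $y_2$, add $\mp1/2$ to $y_1$, and multiply $y_1$ by $\mu$. For the third phase, note that $\pm y_2\in[3/8,5/8]$. With $e_2$ the unit vector along $y_2$, the time-one map is therefore
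\[
\Psi(y)=\big(\mu(y_1\mp\tfrac12),\ \tfrac18y'\pm\tfrac12e_2\big),\qquad y\in P_\pm.
\]
These trajectories stay in $\{\|y\|\le3\}$. At each time, within distance $\delta/2$ of the current position, $\nabla_yG$ is affine in $y$ with a linear part bounded independently of $N$. Gr\"onwall's inequality, applied to the equation and to its linearization, gives the following.
\begin{quote}
($*$) If a time-dependent field is within $O(\delta^2)$ of $\nabla_yG$ in $C^1(\{\|y\|\le4\})$ at all times, then for large $N$ its time-one map is within $\delta$ of $\Psi$ in $C^1(P_+\cup P_-)$.
\end{quote}

\medskip\noindent{\em Step 2: iteration.}
Call a curve {\em horizontal} if it is a $C^1$ graph $\{(t,w(t)):|t|\le1\}$ with $\|w\|\le1$ and $\|\dot w\|\le1$. Let $\tilde\Psi$ be within $\delta$ of $\Psi$ in $C^1$. Take the part of a horizontal curve with $\pm t\in[\delta,1]$, and write its image under $\tilde\Psi$ as $(\tilde t,\tilde w)$. Then
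\[
2\le\d\tilde t/\d t\le2+12\delta,\qquad\|\d\tilde w/\d t\|\le1,\qquad\|\tilde w\|\le1.
\]
The range of $\tilde t$ covers $[-1,1]$, because $\mu(\frac12-\delta)-\delta\ge1$. So each of the two parts contains an arc that is mapped onto a horizontal curve.

Apply $N$ such maps in succession, not necessarily the same one each time. By induction, the parameter interval of a horizontal curve contains $2^N$ disjoint intervals $I$, of length at most $2^{1-N}$, each mapped onto a horizontal curve. Let $I_\pm\subset I$ be the subinterval whose final image has $\pm y_1\in[\delta,1]$. Then
\begin{equation}\label{lengths}
|I_\pm|\ge(1-\delta)(2+12\delta)^{-N}=(1-o(1))\,2^{-N}.
\end{equation}

\medskip\noindent{\em Step 3: the landscape.}
Fix smooth functions $\chi,b,\varphi$ of $z$ as follows. The function $\chi$ is nonincreasing, equal to $1$ for $z\le0$ and to $0$ for $z\ge1$. The function $b$ is nondecreasing, equal to $0$ for $z\le2$ and to $1$ for $z\ge3$. The function $\varphi$ equals $z$ for $z\le3$, has $\varphi'>0$ for $z<4$, and has a nondegenerate maximum at $4$. With a small constant $r_0\in(0,1)$, chosen in Step 4 in terms of $\eta$, set
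\[
r(z)=\ell+r_0\chi(z)^2,\qquad V(y)=1+\tfrac12y_1^2-\tfrac14y_1^4-\tfrac12\|y'\|^2,
\]
and
\[
U(y,z)=\varphi(z)+\frac{r'(z)}{2r(z)}\|y\|^2+\ell^2N\,G\big(y/\ell,N(z-1)\big)\mathbf 1\{1\le z\le2\}+b(z)V(y).
\]
The function $U$ is smooth, because $G$ vanishes near integer times. On a fixed compact set, each of its derivatives is bounded by a power of $N$. For $z\ge2$ it does not depend on $N$, and it has nondegenerate maxima at $m_\pm=(\pm1,0,4)$. Let $\cB_\pm$ be closed balls of a fixed radius $\rho_1<1/2$ around these points, on which $\nabla^2U\preceq-c\,\I$.

Define the cylinders
\begin{align*}
Z&=\{|y_1|\le r_0,\ \|y'\|\le r_0/2,\ -L\le z\le0\},\\
Z'&=\{|y_1|\le(1+2\eta)r_0,\ \|y'\|\le(1+2\eta)r_0/2,\ -L-1\le z\le0\},
\end{align*}
and let $D=Z'\cup[-10,10]^d$. Take $S=4L+100$. Choose a smooth $\Theta_0\le0$ on the torus that vanishes on $D$ and satisfies $\int_{D^c}e^{\Theta_0}\le1$. Set
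\[
\Theta(x)=\Theta_0(x)+\sum_\pm\beta\big(\|x-m_\pm\|^2/\rho_1^2\big),
\]
where $\beta$ is smooth and nonincreasing, $\beta(0)=1$, $\beta'(0)<0$, and $\beta=0$ on $[1,\infty)$. If $L$ is large enough in terms of $\eta$ and $r_0$, then
\begin{equation}\label{mass}
\int e^\Theta\le\vol Z'+20^de+1\le(1+C\eta)\vol Z,
\end{equation}
with $C$ depending only on $d$.

Let $\chi_1$ be a fixed smooth cutoff, equal to $1$ on $D$ and supported inside a fundamental domain. Define
\[
u_N=\Theta+N^{-A_0}\chi_1U.
\]
For $A_0$ large, $u_N$ satisfies the norm bounds of the theorem. Let $A=A_0+B$, with $B$ to be chosen large, and let $\|u-u_N\|_2\le N^{-A}$. The gradient lines of $u$ are the trajectories of $F=N^{A_0}\nabla u$, and
\begin{equation}\label{close}
\|F-\nabla U\|_{C^1}\le N^{-B}\qquad\text{on }D\setminus(\cB_+\cup\cB_-).
\end{equation}

On $\cB_\pm$ the bump is radially nonincreasing, so
\[
(x-m_\pm)^\top F(x)\le-c\|x-m_\pm\|^2+N^{-B}\|x-m_\pm\|.
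\]
Every line starting in $\cB_\pm$ therefore enters, and stays in, a ball of radius $O(N^{-B})$ around $m_\pm$. On that ball $u$ is strictly concave, since $\beta'(0)<0$ and $\|u-\Theta\|_2=o(1)$. This proves (i).

\medskip\noindent{\em Step 4: following the lines.}
In the funnel and the tube we use the coordinate $\hat y=y/r(z)$, restricted to $\|\hat y\|\le4$. The formulas below show that $\partial_zU\ge1/2$ there, so $z$ can serve as time. All the changes of variables have derivatives bounded by powers of $N$. By \eqref{close}, if $B$ is large enough, replacing $\nabla U$ by $F$ changes each equation for $\hat y$ below by $O(\delta^2)$ in $C^1$.

{\em The cylinder and the funnel.} For $z\le0$ we have $U=z$, so $\d\hat y/\d z=0$. For $0\le z\le1$ we have $\nabla_yU=r'\hat y$ and $\partial_zU=1+q\|\hat y\|^2$, where $q=(rr''-r'^2)/2$. Hence
\[
\frac{\d\hat y}{\d z}=-\frac{r'q}r\cdot\frac{\|\hat y\|^2\,\hat y}{1+q\|\hat y\|^2}.
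\]
Now $r,|r'|,|r''|\le Cr_0$ and $r'^2\le Cr_0r$. So $|q|$ and $|r'q/r|$ are at most $Cr_0^2$, uniformly in large $N$. We fix $r_0$ so small that the flow of this equation from $z=0$ to $z=1$ is within $\eta/2$ of the identity in $C^1(\{\|\hat y\|\le3\})$.

Consider a {\em starting segment}
\[
\{(y_1,y',z):|y_1|\le(1+\eta)r(0)\},\qquad\text{with }\|y'\|\le r_0/2\text{ and }z\in[-L,0]\text{ fixed}.
\]
For large $N$ it lies in the interior of $D$. The flow of $F$ carries it to the section $z=1$ by a map which, in the coordinate $\hat y$, is within $\eta$ of the identity in $C^1$. So a subsegment is mapped onto a horizontal curve, and the derivative of the first coordinate lies in $[1-\eta,1+\eta]$.

{\em The tube.} For $1\le z\le2$ we have $r=\ell$. With $t=N(z-1)$, the lines of $U$ satisfy
\[
\frac{\d\hat y}{\d t}=\frac{\nabla_yG(\hat y,t)}{1+\ell^2N^2\,\partial_tG(\hat y,t)}.
\]
The spatial derivatives of order $j$ of $G$ and $\partial_tG$ are $O(\delta^{-j})$. The right-hand side is therefore within $O(\ell^2N^2\delta^{-2})=O(\delta^2)$ of $\nabla_yG$ in $C^1$. The same holds for the lines of $F$. By ($*$), Step 2 applies to the $N$ successive time-one maps. The lines issued from $I_\pm$ thus reach $z=2$ with $\pm y_1\in[\delta\ell,\ell]$ and $\|y'\|\le\ell$.

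{\em The sorting.} For $z\ge2$, the flow of $\nabla U$ is
\[
\dot y_1=b(z)\,y_1(1-y_1^2),\qquad\dot y'=-b(z)\,y',\qquad\dot z=\varphi'(z)+b'(z)V(y).
\]
From the points just described, it stays in $\{|y_1|\le1,\ \|y'\|\le1,\ 2\le z\le4\}$, where $V\ge1/2$. It reaches $z=3$ by time $1$, and $|y_1|$ is nondecreasing. Since initially $|y_1|\ge N^{-7}$, it comes within $\rho_1/2$ of $m_\pm$ in time $O(\log N)$.

The Lipschitz constant of $\nabla U$ on $D\cap\{z\ge2\}$ does not depend on $N$, and $F$ points upward on $D\cap\{z=2\}$. By Gr\"onwall's inequality, over this time the trajectory of $F$ stays within $N^{O(1)-B}$ of that of $\nabla U$, until it enters one of the two balls. For $B$ large it therefore enters $\cB_\pm$. Hence the points corresponding to $I_\pm$ belong to $\cA_\pm$.

\medskip\noindent{\em Step 5: counting.}
Pull the intervals back to a starting segment, keeping their names. There are $2^N$ disjoint intervals $I$, of length $O(2^{-N})=o(\tau_0)$. By \eqref{lengths}, each contains subintervals $I_\pm\subset\cA_\pm$ of length at least
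\[
l:=(1-o(1))\,2^{-N}r_0/(1+\eta).
\]
For $x$ on the straight line containing the segment,
\[
\min(p_+(x),p_-(x))\ge\frac l{\tau_0}\,\#\{I:I\subset[x-\tau_0e_1,x]\}.
\]
Each $I$ is counted for a set of $x$ of length $\tau_0-|I|$, and for large $N$ all these $x$ lie in $Z'$. So the integral of $\min(p_+,p_-)$ along this line, within $Z'$, is at least $(1-o(1))\,r_0/(1+\eta)$. Integrating over $(y',z)$ gives
\[
\int_{Z'}\min(p_+,p_-)\ge(1-o(1))\,\frac{\vol Z}{2(1+\eta)}.
\]
By \eqref{mass} and $\|u-\Theta\|_0=o(1)$, we have $f_u\ge(1-o(1))/((1+C\eta)\vol Z)$ on $Z'$. Taking $\eta$ small proves (ii). \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Apply Theorem~\ref{thm:mix} with parameter $\eps'$, where $\eps'=1/4$ for part (i) and $\eps'=\eps/4$ for part (ii). Set
\[
N=\lfloor\sigma^{-1/(2A)}\rfloor,\qquad c_0=\min\{1,R/(\|\Theta\|_k+1)\},\qquad u_0=c_0u_N\in\cF.
\]
In part (ii), take $R$ large enough that $c_0=1$. Let $a=1/(4A)$, so that $n\le\exp(\sigma^{-a})\le2^{N/4}$ for small $\sigma$. Below, $o(1)$ refers to $\sigma\to0$ and is uniform over $n$ and over estimators.

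Since $\sigma\le N^{-2A}$, the event $\Omega=\{\|u/c_0-u_N\|_2\le N^{-A}\}$ has probability $1-o(1)$. On $\Omega$, Theorem~\ref{thm:mix} applies to $u/c_0$, which has the same basins as $u$. Also on $\Omega$, the densities $f_u$ and $f_{u/c_0}$ are bounded above and below, and are Lipschitz, with constants independent of $\sigma$.

Let $\tau$ be uniform on $[0,2^{-N/2}]$ and independent of $W$, and let $u^\tau=u(\cdot-\tau e_1)$. We modify the experiment twice. Each modification changes the probability of an error by $o(1)$.

First, replace $u$ by $u^\tau$, both in generating the data and in defining the true partition. By stationarity of $W$, given $\tau$, the function $u^\tau$ has the law of $u_0(\cdot-\tau e_1)+\sigma W$. By (G2), its total variation distance from the law of $u$ is at most
\[
C\,2^{-N/2}\,\|u_0\|_{\alpha+1}/\sigma=o(1),
\]
because $\|u_0\|_{\alpha+1}$ and $1/\sigma$ are bounded by powers of $N$.

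Second, keep $\Pi(u^\tau)$ as the truth, but draw $X_1,\dots,X_n,X,X'$ from $f_u$. On $\Omega$, this changes their conditional law by $O((n+2)2^{-N/2})=o(1)$ in total variation.

In the final experiment, $\tau$ is independent of $u$ and of everything observed. Condition on $u$ (with $\Omega$ holding), on the sample and on $(X,X')$. If $X-\tau e_1\in\cA_\pm$, then the $u^\tau$-line from $X$ ends in $\cB_\pm$. These two events have conditional probabilities $p_\pm(X)$. So any guess of the ball is wrong with conditional probability at least $\min(p_+(X),p_-(X))$, and the line ends in one of the balls with at least twice that probability. When $c_0=1$, this minimum has mean at least $1/2-\eps'$ over $X$. This proves (ii).

For (i), suppose in addition that $X'$ lies in the ball concentric with $\cB_+$ of half the radius, which has probability at least $c$. Then $X'-\tau e_1\in\cA_+$ for every $\tau$. The points $X$ and $X'$ are thus together in $\Pi(u^\tau)$ with conditional probability $p_+(X)$, and apart with conditional probability at least $p_-(X)$. Whatever the estimator decides, it errs with conditional probability at least $\min(p_+(X),p_-(X))$. Finally,
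\[
\int\min(p_+,p_-)\,f_u\ge c\int\min(p_+,p_-)\,f_{u/c_0}\ge c/4.
\]
Since $X$ and $X'$ are independent given $u$, the risk is bounded below by a positive constant. \qed

\begin{thebibliography}{99}\small
\bibitem{amp} E. Arias-Castro, D. Mason and B. Pelletier. On the estimation of the gradient lines of a density and the consistency of the mean-shift algorithm. {\em J. Mach. Learn. Res.} 17, 2016.
\bibitem{moving} E. Arias-Castro and W. Qiao. Moving up the cluster tree with the gradient flow. arXiv:2109.08362, 2021.
\bibitem{equivalence} E. Arias-Castro and W. Qiao. An asymptotic equivalence between the mean-shift algorithm and the cluster tree. arXiv:2111.10298, 2021.
\bibitem{hill} E. Arias-Castro and W. Qiao. Clustering by hill-climbing: consistency results. arXiv:2202.09023, 2022.
\bibitem{bands} E. Arias-Castro and W. Qiao. Confidence bands for the gradient lines of a density function. arXiv:2606.14087, 2026.
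\bibitem{azizyan} M. Azizyan, Y.-C. Chen, A. Singh and L. Wasserman. Risk bounds for mode clustering. arXiv:1505.00482, 2015.
\bibitem{bogachev} V. I. Bogachev. {\em Gaussian Measures}. American Mathematical Society, 1998.
\bibitem{chacon} J. E. Chac\'on. A population background for nonparametric density-based clustering. {\em Statist. Sci.} 30, 2015.
\bibitem{chaudhuri} K. Chaudhuri, S. Dasgupta, S. Kpotufe and U. von Luxburg. Consistent procedures for cluster tree estimation and pruning. {\em IEEE Trans. Inform. Theory} 60, 2014.
\bibitem{chen} Y.-C. Chen, C. R. Genovese and L. Wasserman. Statistical inference using the Morse--Smale complex. {\em Electron. J. Stat.} 11, 2017.
\bibitem{diliberto} S. P. Diliberto. On systems of ordinary differential equations. In {\em Contributions to the Theory of Nonlinear Oscillations}. Princeton University Press, 1950.
\bibitem{eldridge} J. Eldridge, M. Belkin and Y. Wang. Beyond Hartigan consistency: merge distortion metric for hierarchical clustering. {\em Conference on Learning Theory}, 2015.
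\bibitem{fukunaga} K. Fukunaga and L. Hostetler. The estimation of the gradient of a density function, with applications in pattern recognition. {\em IEEE Trans. Inform. Theory} 21, 1975.
\bibitem{grebogi} C. Grebogi, S. W. McDonald, E. Ott and J. A. Yorke. Final state sensitivity: an obstruction to predictability. {\em Phys. Lett. A} 99, 1983.
\bibitem{hartigan} J. A. Hartigan. {\em Clustering Algorithms}. Wiley, 1975.
\bibitem{smale} S. Smale. Differentiable dynamical systems. {\em Bull. Amer. Math. Soc.} 73, 1967.
\bibitem{spielman} D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. {\em J. ACM} 51, 2004.
\bibitem{stuetzle} W. Stuetzle and R. Nugent. A generalized single linkage method for estimating the cluster tree of a density. {\em J. Comput. Graph. Statist.} 19, 2010.
\bibitem{wang} D. Wang, X. Lu and A. Rinaldo. DBSCAN: optimal rates for density-based cluster estimation. {\em J. Mach. Learn. Res.} 20, 2019.
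\bibitem{wegner} F. Wegner. Bounds on the density of states in disordered systems. {\em Z. Phys. B} 44, 1981.
\bibitem{yomdin} Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. {\em Math. Ann.} 264, 1983.
\end{thebibliography}

\end{document}
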